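# Short Proofs of the Perturbation Theorem and Error Bounds for Stationary Iteration on Singular Systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Higham and Knight based their study of stationary iteration for a consistent singular system $Ax=b$ on a first order theorem for a projected perturbed system. We prove this theorem by verifying an exact formula for the perturbation of the solution. The verification uses only the fact that a projector is idempotent, so the hypothesis that the powers of the iteration matrix converge can be dropped. Under that hypothesis and their model of rounding errors, we also derive their forward error and residual bounds, the latter with a small correction, without using a canonical form. The bounds are applied to the optimal Richardson iteration for symmetric positive semidefinite matrices, and to the Gauss-Seidel iteration when the matrix also has unit diagonal and is in red-black order.

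## 1. INTRODUCTION

Markov chains and discretized Neumann problems lead to singular linear systems, which are often solved by stationary iteration. Such an iteration does not damp rounding errors that fall in the null space. Keller [8] observed that these errors accumulate at most linearly, and Higham and Knight [7] made the observation quantitative. Their perturbation theorem [7, Theorem 3.1] determines the accuracy that can be asked of a method, and their bounds [7, (4.10), (4.11)] describe the accuracy that it attains. The error analysis reappears in [6, Chapter 17]. Later work treats inexact inner solves [1] and, for nonsingular systems, mixed precision [10, 13]. We know of no proof of the perturbation theorem other than the original one.

That proof is already short. It introduces the perturbation $f$ of the preconditioned right-hand side, expands $f$ and the perturbation of the iteration matrix separately to first order, and substitutes both expansions, whereupon the unwanted terms cancel. We measure instead the residual of the old solution in the new system. This residual has the exact factor $\Delta b-\Delta Ax$, so both expansions and the cancellation disappear. We obtain an exact formula under weaker hypotheses.

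Working from the residual is standard for nonsingular systems [6, Chapter 7]. Related exact formulas are those of Bott and Duffin [2] for constrained systems and of Wei and Wang [12] for restricted perturbations of the Drazin inverse.

The perturbation theorem is proved in Section 3, independently of the other sections. In Section 2 we establish the one fact about matrix powers that the rounding error analysis needs. It replaces the canonical form, the splitting into complementary subspaces, and the imported summability lemma used in [7]. The forward error and the residual are bounded in Sections 4 and 5, and the two applications occupy Sections 6 and 7.

We recall that the Drazin inverse $B^D$ of a square matrix $B$ is the unique $X$ with

$$XBX=X,\qquad BX=XB,\qquad B^{k+1}X=B^k\ \text{ for some } k\ge 0 \tag{1.1}$$

(see [3, Chapter 7]). Throughout, $A=M-N\in\mathbb{R}^{n\times n}$ with $M$ nonsingular, the system $Ax=b$ is consistent, and

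$$G=M^{-1}N,\qquad K=(I-G)^D,\qquad E=K(I-G)=(I-G)K.$$

The first equation in (1.1) gives $E^2=E$. Matrix norms are induced by vector norms. Absolute values and inequalities between arrays are taken entrywise.

## 2. THEORETICAL BACKGROUND

Suppose that $G$ is semiconvergent, meaning that $\Pi=\lim_{i\to\infty}G^i$ exists. We claim that the deviations $D_i=G^i-\Pi$, $i\ge0$, satisfy

$$\sum_{i=0}^\infty\|D_i\|<\infty,\qquad \sum_{i=0}^\infty D_i=K,\qquad \Pi=I-E,\qquad D_i=G^iE. \tag{2.1}$$

This series is familiar from the theory of Markov chains [9, 11]. We include a proof.

Taking limits gives $G\Pi=\Pi G=\Pi=\Pi^2$, and hence $D_iD_j=D_{i+j}$. Choose $p\ge1$ with $\|D_p\|\le\frac12$. Then $\|D_{i+p}\|\le\frac12\|D_i\|$ for every $i$, so $X=\sum_iD_i$ converges absolutely. By telescoping,

$$(I-G)X=X(I-G)=\sum_{i=0}^\infty(D_i-D_{i+1})=D_0.$$

Since $D_0X=X$ and $(I-G)D_0=I-G$, the equations (1.1) hold with $B=I-G$ and $k=1$. Thus $X=K$ and $E=D_0=I-\Pi$, and (2.1) follows.

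We also have $A\Pi=M(I-G)\Pi=0$. If $Ay=b$, the iteration $Mx_{k+1}=Nx_k+b$ gives $x_k-y=G^k(x_0-y)$. In exact arithmetic it therefore converges to the solution

$$x=y+\Pi(x_0-y). \tag{2.2}$$

## 3. PERTURBATION OF SINGULAR SYSTEMS

The theorem of Higham and Knight asserts that (3.2) below has a solution satisfying (3.3) when $A$ is singular, $G$ is semiconvergent, and the spectral radius $\rho(K\Delta G)$ is less than 1. It is contained in the following result.

THEOREM 3.1. *Let $Ax=b$, let $M$ and $M+\Delta M$ be nonsingular, and put*

$$\Delta A=\Delta M-\Delta N,\qquad G+\Delta G=(M+\Delta M)^{-1}(N+\Delta N).$$

*Suppose that $I-K\Delta G$ is nonsingular, as it is when $\rho(K\Delta G)<1$. Then*

$$\Delta x=(I-K\Delta G)^{-1}K(M+\Delta M)^{-1}(\Delta b-\Delta Ax) \tag{3.1}$$

*solves the projected system*

$$E[I-(G+\Delta G)](x+\Delta x)=E(M+\Delta M)^{-1}(b+\Delta b). \tag{3.2}$$

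*If the unperturbed data are fixed and $\|\Delta M\|$, $\|\Delta N\|$, $\|\Delta b\|$ are $O(\epsilon)$ as $\epsilon\to0$, then*

$$\Delta x=(I-G)^DM^{-1}(\Delta b-\Delta Ax)+O(\epsilon^2). \tag{3.3}$$

*Proof.* Since $I-(G+\Delta G)=(M+\Delta M)^{-1}(A+\Delta A)$ and $Ax=b$, the residual of $x$ in the perturbed system, before projection, is

$$w=(M+\Delta M)^{-1}[b+\Delta b-(A+\Delta A)x]=(M+\Delta M)^{-1}(\Delta b-\Delta Ax).$$

In terms of $w$, equations (3.1) and (3.2) read

$$\Delta x=K(w+\Delta G\Delta x)\qquad\text{and}\qquad E(I-G)\Delta x=E(w+\Delta G\Delta x).$$

The first implies the second, because $E(I-G)K=E^2=E$.

Inversion is differentiable at a nonsingular matrix, so $\Delta G=O(\epsilon)$ and the matrix multiplying $\Delta b-\Delta Ax$ in (3.1) is $KM^{-1}+O(\epsilon)$. As $\Delta b-\Delta Ax=O(\epsilon)$, this gives (3.3). ∎

Thus $KM^{-1}$ plays the part that $A^{-1}$ plays for a nonsingular system. Accordingly, a method is called normwise forward stable in [7] if its error is at most a constant times $u\|KM^{-1}\|\,\|A\|\,\|x\|$. Here $u$ is the unit roundoff and $x$ is the limit (2.2). It is normwise backward stable if the residual of the computed solution $\widehat x$ is at most a constant times $u(\|A\|\,\|\widehat x\|+\|b\|)$. The constants may depend on $n$.

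## 4. FORWARD ERROR ANALYSIS

In this section and the next, $G$ is semiconvergent. We make the same assumption on the computed iterates as [7, (4.1), (4.2)]: $\widehat x_0=x_0$ and

$$M\widehat x_{k+1}=N\widehat x_k+b-\xi_k,\qquad |\xi_k|\le c_nu\big(|M|\,|\widehat x_{k+1}|+|N|\,|\widehat x_k|+|b|\big). \tag{4.1}$$

The vector norm is monotonic. We put $c_n'=\nu c_n$, where $\|\,|B|\,\|\le\nu\|B\|$ for all matrices $B$. One may take $\nu=1$ for the $\infty$-norm and $\nu=\sqrt n$ for the 2-norm.

Let $x$ be the limit (2.2) and let $e_k=x-\widehat x_k$. Subtracting (4.1) from $Mx=Nx+b$ gives $e_{k+1}=Ge_k+M^{-1}\xi_k$. Since $G^i=D_i+\Pi$,

$$e_{m+1}=G^{m+1}e_0+\sum_{i=0}^m(D_i+\Pi)M^{-1}\xi_{m-i}. \tag{4.2}$$

Here $G^{m+1}e_0=x-x_{m+1}\to0$.

Let $\theta_x$ and $\gamma_x$ be any numbers with $|\widehat x_k|\le\theta_x|x|$ and $\|\widehat x_k\|\le\gamma_x\|x\|$ for $k\le m+1$. (The suprema over all $k$ used in [7] qualify whenever they are finite.) As $b=Mx-Nx$, we obtain from (4.1), for $k\le m$,

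$$|\xi_k|\le c_nu(1+\theta_x)(|M|+|N|)|x|,\qquad \|\xi_k\|\le c_n'u(1+\gamma_x)(\|M\|+\|N\|)\|x\|.$$

Taking norms in (4.2) and using (2.1) gives

$$\begin{aligned}\|e_{m+1}\|\le{}&\|G^{m+1}e_0\|+c_n'u(1+\gamma_x)(\|M\|+\|N\|)\|x\|\\&\times\Big\{\sum_{i=0}^\infty\|G^iEM^{-1}\|+(m+1)\|(I-E)M^{-1}\|\Big\},\end{aligned} \tag{4.3}$$

where the series converges. Taking absolute values instead gives

$$\begin{aligned}|e_{m+1}|\le{}&|G^{m+1}e_0|+c_nu(1+\theta_x)\big\{c(A)|KM^{-1}|\\&+(m+1)|(I-E)M^{-1}|\big\}(|M|+|N|)|x|\end{aligned} \tag{4.4}$$

for any number $c(A)$ such that $\sum_i|G^iEM^{-1}|\le c(A)|KM^{-1}|$. These are the bounds (4.10) and (4.11) of [7], with the same constants.

## 5. THE RESIDUAL

The residual is $r_k=b-A\widehat x_k=Ae_k$. With $H=NM^{-1}$ we have $AG=HA$ and $AM^{-1}=I-H$. Since $A\Pi=0$, it follows that $AD_iM^{-1}=H^i(I-H)$. By (2.1), the series

$$S=\sum_{i=0}^\infty|H^i(I-H)|,\qquad \sigma=\sum_{i=0}^\infty\|H^i(I-H)\|$$

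therefore converge.

Suppose that $|\widehat x_k|\le\theta_m|\widehat x_{m+1}|$ and $\|\widehat x_k\|\le\gamma_m\|\widehat x_{m+1}\|$ for $k\le m+1$. Multiplying (4.2) by $A$ and using (4.1), we obtain, respectively,

$$|r_{m+1}|\le|H^{m+1}r_0|+c_nuS\big[\theta_m(|M|+|N|)|\widehat x_{m+1}|+|b|\big], \tag{5.1}$$

$$\|r_{m+1}\|\le\|H^{m+1}r_0\|+c_n'u\sigma\big[\gamma_m(\|M\|+\|N\|)\|\widehat x_{m+1}\|+\|b\|\big]. \tag{5.2}$$

These are (5.2) and (5.3) of [7], except that $\theta_m$ and $\gamma_m$ are defined there using only $k\le m$. The index $m+1$ is needed, because the bound for $\xi_m$ involves $\widehat x_{m+1}$. For example, take $M=I$, $N=\operatorname{diag}(0,1)$, $b=(1,0)^T$, and $x_0=0$. Then (4.1) permits $r_1=\xi_0=-2c_nub$, which violates (5.1) with $\theta_0=0$.

## 6. RICHARDSON ITERATION

This application is a direct substitution, as in [7]. Let $A\ne0$ be symmetric positive semidefinite, with largest eigenvalue $\lambda_1$ and smallest positive eigenvalue $\lambda_r$. Take $M=\alpha I$ with the optimal parameter $\alpha=(\lambda_1+\lambda_r)/2$.

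The symmetric matrix $G=I-A/\alpha$ is the identity on $\operatorname{null}(A)$ and has 2-norm $q=1-\lambda_r/\alpha<1$ on its orthogonal complement. Hence $G$ is semiconvergent, $\|\Pi\|_2\le1$, $KM^{-1}=A^D$, and

$$\sum_{i=0}^\infty\|D_iM^{-1}\|_2=\frac1{\alpha(1-q)}=\|A^D\|_2.$$

Since $\|M\|_2+\|N\|_2\le2\alpha\le2\|A\|_2$, the bound (4.3) yields

$$\|e_{m+1}\|_2\le\|G^{m+1}e_0\|_2+2c_n'u(1+\gamma_x)\big(\|A\|_2\|A^D\|_2+m+1\big)\|x\|_2.$$

This gives normwise forward stability if $\gamma_x$ is moderate and the first term becomes negligible after a moderate number of steps. Also, (5.2) holds with $\sigma\le\|A\|_2\|A^D\|_2$.

## 7. GAUSS-SEIDEL ITERATION

Let $A$ be singular and symmetric positive semidefinite, with unit diagonal and property A. As in [7], we take it in red-black order, so that

$$A=\begin{bmatrix}I&-F\\-F^T&I\end{bmatrix},\qquad M=\begin{bmatrix}I&0\\-F^T&I\end{bmatrix},\qquad N=\begin{bmatrix}0&F\\0&0\end{bmatrix}.$$

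Then $\|F\|_2=1$, $\|A\|_2=2$, and $\|M\|_2+\|N\|_2\le3$.

In place of the block Drazin inverse and the eigenvector calculations of [7], we use a reduction known from the theory of SOR [4, 5]. Let $F=U\Sigma V^T$ be a singular value decomposition. The orthogonal similarity by $\operatorname{diag}(U,V)$, followed by a permutation, turns the splitting into a direct sum. There are scalar blocks with $M=1$ and $N=0$, and at most $n/2$ blocks of order 2, in which $F$ is replaced by a singular value $s\in[0,1]$. In a block of order 2, for $i\ge1$,

$$G^iM^{-1}=s^{2i-1}\begin{bmatrix}1\\s\end{bmatrix}\begin{bmatrix}s&1\end{bmatrix},\qquad AG^iM^{-1}=s^{2i-1}\begin{bmatrix}1-s^2\\0\end{bmatrix}\begin{bmatrix}s&1\end{bmatrix}. \tag{7.1}$$

If $s<1$, the block has $\Pi=0$, and $KM^{-1}=A^{-1}$ has norm $1/(1-s)$. If $s=1$, it has $\Pi=G$, $\|\Pi M^{-1}\|_2=2$, $\|D_0M^{-1}\|_2=1$, and $D_i=0$ for $i\ge1$. Thus the full matrix $G$ is semiconvergent, and $\|D_0M^{-1}\|_2\le2$.

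Let $t$ be the largest singular value of $F$ below 1, with $t=0$ if there is none. Put $\mu=\min(\|A^D\|_2,\|KM^{-1}\|_2)$. By (7.1),

$$\sum_{i=0}^\infty\|D_iM^{-1}\|_2\le2+\frac{t(1+t^2)}{1-t^2}\le2+\frac t{1-t}\le2+\mu.$$

Hence (4.3) yields

$$\|e_{m+1}\|_2\le\|G^{m+1}e_0\|_2+6c_n'u(1+\gamma_x)\|A\|_2(\mu+m+1)\|x\|_2,$$

which gives normwise forward stability under the same provisos as in Section 6.

For the residual, recall that $H^i(I-H)=AG^iM^{-1}$. In a block of order 2, the matrix $AM^{-1}$ has squared Frobenius norm $2-s^2+s^4\le2$. By (7.1), the norms of the terms with $i\ge1$ sum to $s\sqrt{1+s^2}\le\sqrt2$ if $s<1$, and to 0 if $s=1$. Scalar blocks have $AM^{-1}=1$ and $G=0$. Taking the maximum over blocks for $i=0$ and summing over blocks for $i\ge1$, we find

$$\sigma\le\sqrt2\,(1+n/2).$$

So (5.2) gives normwise backward stability for large $m$, provided $\gamma_m$ is moderate.

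The estimate $\sigma\le1.6+\sqrt2$ stated in [7] treats the maximizing eigenvalue as independent of $i$, and some dependence on $n$ is in fact unavoidable. To see this, let $F$ be diagonal with entries 1 and $s_i=(1-1/(2i))^{1/2}$, $1\le i\le\ell$. Then (7.1) and Bernoulli's inequality give

$$\sigma\ge\sum_{i=1}^{\ell}s_i^{2i}(1-s_i^2)\ge\sum_{i=1}^{\ell}\frac1{4i}.$$

The stability conclusion of [7] is unaffected, since its constant is allowed to depend on $n$.
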